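\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\let\hat\widehat

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Stochastic Gradient Descent for Nonparametric Additive Regression under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Klusowski proved that functional stochastic gradient descent fits an additive model with $p$ components of smoothness $s$ at the minimax rate $pn^{-2s/(2s+1)}$, provided the joint density of the covariates is bounded above and below by constants free of $p$. We show that a randomly thinned version of their recursion attains this rate without the lower bound, over their entire range of $n$ and $p$, with the same order of storage and update time. For $s>1/2$ it satisfies an oracle inequality under every covariate distribution, with leading constant tending to one. The price is a term $p^2/n$, which no estimator can avoid. When only the marginal densities are bounded, we determine the minimax rate for every $s>0$. Its dimension factor is $p$ for $s>1/2$, $p\sqrt{\log p}$ for $s=1/2$, and $p^{2/(2s+1)}$ for $s<1/2$. The last iterate attains each of these rates in one pass.
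\end{abstract}

\section{Introduction}

Consider a stream of independent observations $(\bX_i,Y_i)\in[0,1]^p\times\RR$, $i=1,\dots,n$, obeying
\begin{equation}\label{eq:model}
Y_i=f(\bX_i)+\varepsilon_i .
\end{equation}
We want to estimate $f$ while reading each observation once, keeping few numbers in memory, and assuming as little as possible about the law of the covariates, which we call the design.

\subsection{Nonparametric Additive Models}

An additive model approximates $f$ by a function
\begin{equation}\label{eq:additive}
g(\bx)=\theta_0+\sum_{k=1}^p g_k\big(x^{(k)}\big).
\end{equation}
For components of smoothness $s$, the benchmark squared error is $pr_n$, where $r_n=n^{-2s/(2s+1)}$ \citep{stone,rwy}. Guarantees of this size commonly rest on independence of the covariates, or on two-sided bounds for their joint density that are uniform in $p$; see \citet{fgl} for a recent example. Such bounds are restrictive. Even for independent covariates with a common nonuniform density, the supremum of the joint density grows exponentially in $p$ and the infimum is at most exponentially small. Discrete covariates and functionally related covariates are excluded altogether.

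\subsection{Stochastic Gradient Descent}

Kernel stochastic gradient descent (SGD) can attain optimal rates without a lower bound on the density \citep{db}, but it stores every covariate vector it has seen. Sieve-SGD \citep{zs} stores only the leading coefficients of a basis expansion. For additive models, \citet{ck} introduced a simpler recursion, functional SGD (F-SGD), which stores $O(pn^{1/(2s+1)})$ coefficients. Their main result, Theorem 4.1, assumes that $f$ is additive, that the joint density lies in $[C_1,C_2]$ with $C_1>0$, that $p$ exceeds a constant, and that $n\ge C_0p^{1+1/(2s)}$ with $C_0>1$. Its conclusion is
\begin{equation}\label{eq:ck}
\EE\|\hat f_n-f\|^2\le C\inf_{g}\Big\{\|g-f\|^2+\Big(p\sigma^2+\|f\|^2+\sum_{k=1}^p\|g_k\|_s^2\Big)r_n\Big\},
\end{equation}
where $\sigma^2$ bounds the noise variance, $\|\cdot\|_s$ is a Sobolev norm, and $C$ depends on $C_1$ and $C_2$. Without the lower bound $C_1$, their Theorem 4.6 gives the rate $n^{-(2s-1)/(8(6s+1))}$ over a single Sobolev ellipsoid with $s>1/2$. At $s=2$ this exponent is $3/104$, while the minimax exponent is $4/5$. \citet{zhan} has since extended F-SGD to quantile regression.

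\subsection{Contributions}

We study a modification called \emph{thinned F-SGD}. It gives each basis function its own learning rate and randomly rounds the small rates, most of them to zero.

\begin{itemize}
\item \emph{Oracle inequalities.} The rate $pr_n$ holds with no lower bound on the density, for all $s>0$ and all $n\ge p^{1+1/(2s)}$ (Theorems \ref{thm:rough} and \ref{thm:joint}). For $s>1/2$ we prove an oracle inequality for every design, every square-integrable $f$, and all $n$ and $p$. Its leading constant is $1+\min\{1,pn^{-1/(2s+1)}\}$, or exactly one when the misspecification is bounded (Theorem \ref{thm:main}).

\item \emph{Minimax rates.} We prove matching lower bounds in $n$ and $p$ for three classes of designs (Theorem \ref{thm:minimax}). Under arbitrary dependence, the factor $p$ in the benchmark is correct if and only if $s>1/2$, and there is then an additional term $p^2/n$.

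\item \emph{Computation.} Whenever the rate is $pr_n$, the storage and update time are $O(pn^{1/(2s+1)})$, as for F-SGD. No iterate averaging is used. Under arbitrary dependence, an estimator that simply truncates the basis at this size loses a factor $p$ (Proposition \ref{prop:fail}).
\end{itemize}

\noindent\textbf{Organization.} Section \ref{sec:pre} gives the function spaces and assumptions, and Section \ref{sec:alg} the estimator. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:disc} records their limitations. All proofs are in Section \ref{sec:proofs}.

\medskip
\noindent\textbf{Notation.} The design is $P_{\bX}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_{\bX})$, $\|\cdot\|_U$ for the $L^2$ norm under the uniform law, $\|\cdot\|_\infty$ for the $P_{\bX}$-essential supremum norm, and $|\cdot|$ for the Euclidean norm. The symbol $\preceq$ is the positive semidefinite order. Constants $c,C$ may change from line to line. Neither they nor the constants implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend on $n$ or $p$.

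\section{Preliminaries}\label{sec:pre}

\subsection{Function Spaces}

For each $k\le p$, fix functions $\psi_{1k},\psi_{2k},\dots$ that are orthonormal in $L^2[0,1]$ and integrate to zero. The standard example is the trigonometric system $\psi_{2\nu-1}(x)=\sqrt2\sin(2\pi\nu x)$, $\psi_{2\nu}(x)=\sqrt2\cos(2\pi\nu x)$. Put $\phi_0=1$ and $\phi_{jk}(\bx)=\psi_{jk}(x^{(k)})$, and let $\iota$ range over $0$ and the pairs $(j,k)$. The $\phi_\iota$ are orthonormal for $\|\cdot\|_U$. For $g=\sum_\iota\theta_\iota\phi_\iota$, with components as in \eqref{eq:additive}, set
\[
\|g_k\|_s^2=\sum_{j\ge1}j^{2s}\theta_{jk}^2,\qquad \|g\|_s^2=\theta_0^2+\sum_{k=1}^p\|g_k\|_s^2 .
\]
We use the classes
\begin{align*}
\mathcal H_p(s)&=\{g:\|g\|_s<\infty\},\\
\mathcal W_p(s,Q)&=\{g:|\theta_0|\le Q,\ \|g_k\|_s\le Q\text{ for all }k\},\\
\mathcal B_p(Q)&=\Big\{g:\sum_{2^l\le j<2^{l+1}}\theta_{jk}^2\le 2^{-l}Q^2\text{ for all }k\text{ and all }l\ge0\Big\}.
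\end{align*}
For $s\ge1/2$ we have $\mathcal W_p(s,Q)\subset\mathcal B_p(Q)$. The truncation $g^L$ retains the intercept and the terms with $j\le L$.

\subsection{Assumptions}

The first two assumptions are in force throughout.

\begin{assumption}\label{as:data}
The observations are i.i.d.\ and satisfy \eqref{eq:model} with $\|f\|<\infty$, $\EE[\varepsilon\mid\bX]=0$ and $\EE[\varepsilon^2\mid\bX]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:basis}
There is $M\ge1$ with $|\psi_{jk}(x)|\le M$ for all $j,k,x$.
\end{assumption}

We do not assume that $f$ is additive. If $s>1/2$, the expansion of $g\in\mathcal H_p(s)$ converges absolutely and uniformly. We identify $g$ with this pointwise sum, so $\|g-f\|$ makes sense for every design. If $s\le1/2$, the components are defined only almost everywhere and some condition on the design is needed. We consider two.

\begin{assumption}\label{as:joint}
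The design has a joint density $p_{\bX}\le C_2$.
\end{assumption}

\begin{assumption}\label{as:kappa}
The marginals of $P_{\bX}$ are absolutely continuous, and there is $\kappa\ge1$ such that $\|h\|^2\le\kappa\|h\|_U^2$ whenever $h(\bx)=\sum_kh_k(x^{(k)})$ with $h_k\in L^2[0,1]$ and $\int h_k=0$.
\end{assumption}

Assumption \ref{as:joint} is Assumption $2'$ of \citet{ck}. It implies Assumption \ref{as:kappa} with $\kappa=C_2$. If only the marginal densities are bounded by $C_2$, the Cauchy--Schwarz inequality gives Assumption \ref{as:kappa} with $\kappa=C_2p$, whatever the dependence among the covariates.

\section{Thinned Functional Stochastic Gradient Descent}\label{sec:alg}

The F-SGD recursion is
\begin{equation}\label{eq:fsgd}
\hat f_i=\hat f_{i-1}+\gamma_i\big(Y_i-\hat f_{i-1}(\bX_i)\big)K_i(\bX_i,\cdot),\qquad
K_i(\bx,\bx')=1+\sum_{k=1}^p\sum_{j\le J_i}\phi_{jk}(\bx)\phi_{jk}(\bx').
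\end{equation}
A general design creates two difficulties for it. Steps of order $1/i$ learn too slowly where the density is small. Also, when the covariates are dependent, the $p$ discarded tails may point in the same direction. We use larger steps for low frequencies, and we replace the tails by an unbiased random sample. The variances of the sampled terms add regardless of the design.

Let $a=(a_\iota)$ be nonnegative summable weights. Put $A=\sum_{\iota:a_\iota<1}a_\iota$ and $m=\lceil A\rceil$. Independently of the data, draw i.i.d.\ indices $\iota_1,\dots,\iota_m$ from $\{\iota:a_\iota<1\}$ with probabilities $a_\iota/A$, and define
\begin{equation}\label{eq:kernel}
K(\bx,\bx')=\sum_{\iota:\,a_\iota\ge1}a_\iota\phi_\iota(\bx)\phi_\iota(\bx')+\frac Am\sum_{l=1}^m\phi_{\iota_l}(\bx)\phi_{\iota_l}(\bx').
\end{equation}
The second sum is absent if $A=0$. With $q=\max\{2,4s\}$, \emph{thinned F-SGD} with horizon $n$ is the recursion
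\begin{equation}\label{eq:tsgd}
\hat f_i=\hat f_{i-1}+\eta_i\big(Y_i-\hat f_{i-1}(\bX_i)\big)K(\bX_i,\cdot),\qquad
\eta_i=\frac qn\Big(\frac{n-i+1}{n}\Big)^{q-1}.
\end{equation}
Unless stated otherwise, $\hat f_0=0$. Expectations include the random indices, which are drawn once, before the first update. Two quantities govern the analysis:
\[
N(a)=1+\sum_\iota\min\{a_\iota,a_\iota^{1/q}\},\qquad \rho(a)=\frac{qM^2}{n}\sum_\iota a_\iota .
\]
The kernel \eqref{eq:kernel} has at most $N(a)$ terms. As in \citet{ck}, we charge one unit for each stored number and each evaluation of a basis function. The storage and the time per update are then $O(N(a))$. Our basic weights are
\begin{equation}\label{eq:weights}
a_0=\frac1\lambda,\qquad a_{jk}=\frac{\mathbf 1\{j\le L\}}{\lambda j^{2s}} .
\end{equation}

\section{Main Results}\label{sec:main}

In each upper bound, $B\ge1$ is a sufficiently large constant that depends only on $s$ and $M$.

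\subsection{Oracle Inequalities}

Our first theorem places no condition on the design or on the relative sizes of $n$ and $p$.

\begin{theorem}\label{thm:main}
Let $s>1/2$. Run \eqref{eq:tsgd} with the weights \eqref{eq:weights}, $L=\infty$ and $\lambda=B(r_n+p/n)$. Put $\delta_n=\min\{1,pn^{-1/(2s+1)}\}$. For every design, all $n,p\ge1$ and every $g\in\mathcal H_p(s)$,
\begin{align}
\EE\|\hat f_n-f\|^2&\le(1+\delta_n)\|g-f\|^2+Cp\sigma^2r_n+C\Big(r_n+\frac pn\Big)\|g\|_s^2,\label{eq:main1}\\
\EE\|\hat f_n-f\|^2&\le\|g-f\|^2+Cp\big(\sigma^2+\|g-f\|_\infty^2\big)r_n+C\Big(r_n+\frac pn\Big)\|g\|_s^2.\label{eq:main2}
\end{align}
Moreover $N(a)\le Cpn^{1/(2s+1)}$. Here $C=C(s,M)$.
\end{theorem}

The tuning uses neither $\sigma$ nor a bound on $\|g\|_s$, and $p/n\le r_n$ once $n\ge p^{2s+1}$. For rougher components, the dependence among the covariates enters the leading term through $\kappa$.

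\begin{theorem}\label{thm:rough}
Let $0<s\le1/2$ and suppose Assumption \ref{as:kappa} holds. Define
\begin{align*}
\omega&=\kappa^{(1-2s)/(1+2s)},&\lambda_n&=\omega r_n+\kappa^{1-2s}(p/n)^{2s},&&\text{if }s<1/2,\\
\omega&=\sqrt{\log(e\kappa)},&\lambda_n&=\omega r_n+p\log(e\kappa n)/n,&&\text{if }s=1/2.
\end{align*}
Run \eqref{eq:tsgd} with the weights \eqref{eq:weights}, $\lambda=B\lambda_n$ and $L=(\kappa/\lambda)^{1/(2s)}$. For all $n,p\ge1$ and every $g\in\mathcal H_p(s)$,
\[
\EE\|\hat f_n-f\|^2\le4\|g-f\|^2+Cp\sigma^2\omega r_n+C\lambda_n\|g\|_s^2 .
\]
Moreover $N(a)\le Cp\,\omega\, n^{1/(2s+1)}$. Here $C=C(s,M)$.
\end{theorem}

Suppose now that the joint density is bounded above and $n\ge p^{1+1/(2s)}$. If $s<1/2$, then $\lambda_n\lesssim r_n$, so Theorem \ref{thm:rough} already gives the rate $pr_n$. For $s\ge1/2$ we reach the whole of this range by training in two stages.

The first stage uses a radius $Q\in(0,\infty]$ and numbers $\beta\ge1$, $Q_*\ge0$ such that
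\begin{equation}\label{eq:curv}
\|h\|_U^2\le\beta\big(\|h\|^2+Q_*^2\big)\quad\text{for every finite expansion }h\in\mathcal B_p(2Q).
\end{equation}
Two choices are available under Assumption \ref{as:joint}.
\begin{enumerate}
\item[(a)] With no further assumption, take any $Q<\infty$, $Q_*=Q$, and the constant $\beta=\beta(C_2,M)$ of Lemma \ref{lem:curv}.
\item[(b)] If also $p_{\bX}\ge C_1>0$, take $Q=\infty$, $Q_*=0$ and $\beta=1/C_1$.
\end{enumerate}
Put $A_0=(2s+1)\beta$, $B_0=1/(2M^2A_0)$ and $n_0=\lfloor p^{1+1/(2s)}/2\rfloor$. The stages are as follows.
\begin{enumerate}
\item[i.] For $i\le n_0$, run \eqref{eq:fsgd} from zero with $J_i=\lfloor B_0i/p\rfloor$ and $\gamma_i=(A_0/i)\mathbf 1\{J_i\ge1\}$. After each update, project onto $\mathcal B_p(Q)$ in $\|\cdot\|_U$. The projection rescales each dyadic block of coefficients whose norm is too large.
\item[ii.] Starting from $\hat f_{n_0}$, run \eqref{eq:tsgd} with horizon $n-n_0$ on the remaining data, using
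\begin{equation}\label{eq:weights2}
a_0=\frac1{\lambda p},\qquad a_{jk}=\frac{\mathbf 1\{j\le L\}}{\lambda\max\{p,j^{2s}\}},\qquad\lambda=Br_n,
\end{equation}
where $L=\infty$ if $s>1/2$ and $L=\sqrt n$ if $s=1/2$.
\end{enumerate}

\begin{theorem}\label{thm:joint}
Let $s\ge1/2$ and $n\ge p^{1+1/(2s)}$, and suppose Assumption \ref{as:joint} holds. Put $\epsilon_n=(p^{1+1/(2s)}/n)^{1/(2s+1)}\le1$. With either choice (a) or (b), the two-stage estimator satisfies, for every $g\in\mathcal H_p(s)\cap\mathcal B_p(Q)$,
\[
\EE\|\hat f_n-f\|^2\le(c_s+C\epsilon_n)\|g-f\|^2+C\big(p\sigma^2+pQ_*^2+\|g\|_s^2\big)r_n .
\]
Here $c_s=1$ for $s>1/2$, $c_{1/2}=4$, and $C=C(s,M,C_2,\beta)$. The storage and the time per update are $O(pn^{1/(2s+1)})$. In particular, choice (a) has risk $O(pr_n)$ over $\mathcal W_p(s,Q)$ with no lower bound on the density.
\end{theorem}

All three proofs use one inequality for the last iterate of least squares SGD, which requires only bounded features (Lemma \ref{lem:sgd}). We retain a negative term in the bias and use it to absorb part of the variance; this is the source of the leading constant one. Choice (a) rests on anti-concentration. An additive function with large norm and small components is nearly Gaussian under the uniform law, so a bounded density cannot put most of its mass where that function is near zero.

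\subsection{Minimax Optimality}

In this subsection the basis is trigonometric, the noise is $N(0,\sigma^2)$ and independent of $\bX$, and $s,Q,\sigma>0$ and $C_2\ge1$ are fixed. For a class $\mathcal P$ of designs, let
\[
\mathfrak R_n(\mathcal P)=\inf_{\hat f}\ \sup_{P_{\bX}\in\mathcal P}\ \sup_{f\in\mathcal W_p(s,Q)}\EE\|\hat f-f\|^2,
\]
where the infimum is over all estimators, with no computational restriction.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
Class of designs & $s<1/2$ & $s=1/2$ & $s>1/2$\\
\midrule
Joint density at most $C_2$ & $pr_n$ & $pr_n$ & $pr_n$\\
Marginal densities at most $C_2$ & $p^{2/(2s+1)}r_n$ & $p\sqrt{\log(ep)}\,r_n$ & $pr_n+p^2/n$\\
All distributions & -- & -- & $pr_n+p^2/n$\\
\bottomrule
\end{tabular}
\caption{Minimax rates, with $r_n=n^{-2s/(2s+1)}$. Dashes mark cases where the loss need not be defined.}\label{tab}
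\end{table}

\begin{theorem}\label{thm:minimax}
Consider any entry of Table \ref{tab}.
\begin{enumerate}
\item[(a)] Whenever the entry is at most one, $\mathfrak R_n(\mathcal P)$ is bounded above and below by constant multiples of it. The upper bound is attained by thinned F-SGD, tuned as in Theorem \ref{thm:main}, \ref{thm:rough} or \ref{thm:joint}. The lower bound holds for a known design with uniform marginals.
\item[(b)] Let $R_n$ be the entry with any term $p^2/n$ removed, and let $C'>0$. Suppose an estimator has worst-case risk at most $C'R_n$, and that its output is determined by $\ell$ bits of memory and a random seed independent of the data. Then $\ell\ge cnR_n$ for all $n\ge1/c$, where $c>0$ does not depend on $n$ or $p$.
\end{enumerate}
\end{theorem}

In each case thinned F-SGD stores $O(nR_n)$ numbers, which matches (b) up to the length of a machine word.

\subsection{Comparisons with Prior Estimators}

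\subsubsection{Comparisons with F-SGD and Sieve-SGD}

Our norm $\|g\|_s$ includes the intercept, whereas \eqref{eq:ck} includes $\|f\|$. Under Assumption \ref{as:joint},
\[
\theta_0^2\le3\|f\|^2+3\|g-f\|^2+3C_2\sum_k\|g_k\|_s^2 .
\]
Hence Theorem \ref{thm:rough} and choice (b) in Theorem \ref{thm:joint} recover \eqref{eq:ck} in every case covered by \citet{ck}, and extend it to nonadditive $f$. Without the lower bound $C_1$, Theorems \ref{thm:main} and \ref{thm:rough} still give the full inequality \eqref{eq:ck} when
\[
n\ge p^{1+1/(2s)}\ \ (s<\tfrac12),\qquad n\ge p^2\log^2(ep)\ \ (s=\tfrac12),\qquad n\ge p^{2s+1}\ \ (s>\tfrac12).
\]
Choice (a) covers the rest of their range for $g\in\mathcal B_p(Q)$. Stage i is their early training schedule with a projection added, and its analysis follows their recursive approach.

Polynomially decaying rates for the individual basis functions come from Sieve-SGD. The guarantees of \citet{zs} use two-sided density bounds, averaging, and an extra factor $\log^2n$ in storage, and they do not track $p$. The counting argument for Theorem \ref{thm:minimax}(b) is of the same kind as their storage lower bound. The next result makes precise the two difficulties mentioned in Section \ref{sec:alg}.

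\begin{proposition}\label{prop:fail}
Take the trigonometric basis.
\begin{enumerate}
\item[(a)] Run \eqref{eq:fsgd} from zero with deterministic $\gamma_i\in[0,1]$ and deterministic nondecreasing $J_i$. Put $\Gamma=\max\{1,\sum_{i\le n}\gamma_i\}$. There are a density $p_{\bX}\le2$ and $f\in\mathcal W_p(s,Q)$ for which the risk is at least $c(s)Q^2/\Gamma^2$.
\item[(b)] There are a design with uniform marginals and $f\in\mathcal W_p(s,Q)$ such that every function in the span of $1$ and $\{\phi_{jk}:j\le J,\ k\le p\}$ has squared error at least $p^2Q^2(J+1)^{-2s}$.
\end{enumerate}
\end{proposition}

Thus steps of order $1/i$ cannot give a uniform rate better than $1/\log^2n$ without a density lower bound. Under arbitrary dependence, truncation at $J=O(n^{1/(2s+1)})$ cannot give a rate better than $p^2r_n$.

\subsubsection{Comparisons with Kernel and Random Feature Methods}

For $s>1/2$, a well-specified model and large $n$, rates that need no density lower bound follow from the general theory of kernel ridge regression and averaged kernel SGD \citep{cdv,db}. Those methods store the sample. Random features reduce the cost \citep{rr,crr}, and \eqref{eq:kernel} is a form of importance-sampled random features \citep{bach} whose sampling law does not involve the design. The approximation step in Lemma \ref{lem:thin} is Maurey's sampling argument; see \citet{barron}. It needs no matrix concentration, so no logarithm appears in the number of features.

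The power-decay schedule in \eqref{eq:tsgd} was analyzed for kernel regression by \citet{li}, who showed that it removes the logarithmic loss found in last-iterate bounds for geometric decay \citep{ge}. Their theorem assumes a source condition and hypercontractive features. Hypercontractivity does not hold uniformly over the designs considered here, so we prove a different inequality, which also allows misspecification. The uniform covariance bound in its proof is a device of \citet{jain}.

Among the lower bounds, the uniform design case is known \citep{rwy}. The use of a rare event for the term $p^2/n$ is familiar from distribution-free linear regression \citep{shamir}. The construction at $s=1/2$ uses a lattice design to realize the logarithmic failure of the triangle inequality in weak $L^1$ \citep{sw}.

\section{Discussion and Conclusion}\label{sec:disc}

One-pass additive regression at the optimal rate and the storage cost of F-SGD does not require a density lower bound. For $s>1/2$ and $n\ge p^{2s+1}$ it requires no design assumption at all. Some limitations remain.

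The schedule \eqref{eq:tsgd} uses the horizon, which F-SGD does not. One can instead restart on blocks of lengths $1,2,4,\dots$ and report the output of the last completed block. That block has length at least $n/4$, so the rates are unchanged. Theorem \ref{thm:joint} then requires $n\ge4p^{1+1/(2s)}$.

Like \citet{ck}, we take $s$ as known and do not analyze rounding error. Theorem \ref{thm:rough} also uses a value of $\kappa$, and Theorem \ref{thm:joint} uses $Q$ and $\beta$. We have not shown that the restriction to $\mathcal B_p(Q)$ in choice (a) can be dropped when $n$ is close to $p^{1+1/(2s)}$, nor do we claim leading constant one for $s\le1/2$.

\section{Proofs}\label{sec:proofs}

We start with three lemmas on the recursion \eqref{eq:tsgd}. For $0\le i\le t\le n$, let $P_{i,t}(\mu)=\prod_{l=i+1}^t(1-\eta_l\mu)$. By convention $\eta_0=\eta_1=q/n$.

\begin{lemma}\label{lem:steps}
For $q\ge2$ and $0\le\mu\le1/(4\eta_1)$:
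\begin{enumerate}
\item[(a)] $0<P_{0,n}(\mu)\le e^{-\mu}$;
\item[(b)] $\sum_{i=1}^n\eta_i^2\mu^2P_{i,n}(\mu)^2\le4q^2\mu^{1/q}/n$;
\item[(c)] $\eta_i^2\mu P_{i,n}(\mu)^2\le q^2/(2n^2)$ for $1\le i\le n$;
\item[(d)] $\sum_{t=i}^{n-1}\mu P_{i,t}(\mu)^2\le2^q/\eta_i$ for $0\le i<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\mu>0$ and put $x_i=(n-i+1)/n$ for $i\ge1$. Comparison with an integral gives $\sum_{l=i}^n\eta_l\ge x_i^q$. This proves (a), and also
\[
P_{i,n}(\mu)^2\le e^{2\eta_i\mu}e^{-2\mu x_i^q}\le2e^{-2\mu x_i^q}.
\]
With $y_i=\mu^{1/q}x_i$, the $i$th term in (b) is therefore at most
\[
\frac{2q^2\mu^{2/q}}{n^2}\,y_i^{2q-2}e^{-2y_i^q}\le\frac{2q^2\mu^{2/q}}{n^2}\min\{1,y_i^{-2}\}.
\]
The $y_i$ are distinct positive multiples of $\mu^{1/q}/n$, and $\min\{1,y^{-2}\}$ is nonincreasing with integral $2$ on $(0,\infty)$. So $\sum_i\min\{1,y_i^{-2}\}\le2n\mu^{-1/q}$, proving (b). Since $ye^{-y}\le1/2$, the left side of (c) is at most $q^2x_i^{q-2}/(2n^2)$, proving (c).

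The terms in (d) decrease with $t$, so their sum is at most twice the sum of the first $\lceil(n-i)/2\rceil$ terms. For those terms $n-t\ge(n-i+1)/2$, whence $\eta_{t+1}\ge2^{1-q}\eta_i$. The sum in (d) is thus at most $(2^q/\eta_i)\sum_{t=i}^{n-1}\eta_{t+1}\mu P_{i,t}(\mu)$. The last sum telescopes to $1-P_{i,n}(\mu)\le1$.
\end{proof}

\begin{lemma}\label{lem:sgd}
Let $z:[0,1]^p\to\RR^D$ satisfy $|z(\bx)|\le R$, and suppose $\rho=qR^2/n\le2^{-q-2}$. Put $z_i=z(\bX_i)$ and $H=\EE z_1z_1^T$, and define
\[
w_0=0,\qquad w_i=w_{i-1}+\eta_i(Y_i-z_i^Tw_{i-1})z_i .
\]
For every $u\in\RR^D$ and every function $h$ with $\sigma_h^2=\sigma^2+\|f-h\|_\infty^2<\infty$,
\[
\EE\|z^Tw_n-f\|^2\le\|z^Tu-f\|^2+3|u|^2+6q\rho\|z^Tu-h\|^2+\frac{9q^2\sigma_h^2}{n}\tr\big(H^{1/q}\big).
\]
\end{lemma}

\begin{proof}
The eigenvalues of $H$ are at most $R^2=\rho/\eta_1$, so Lemma \ref{lem:steps} applies to them. Write $P_{i,t}$ for $P_{i,t}(H)$. Since $q\ge2$, we have $\rho\le1/16$ and $6q\rho\le3/4$.

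\emph{The mean.} Let $z^Tw^\circ$ be the $L^2(P_{\bX})$ projection of $f$ on the span of the coordinates of $z$, and let $v=w^\circ-u$. Then $\EE[Y_1z_1]=Hw^\circ$, so $\bar w_t=\EE w_t$ equals $(I-P_{0,t})w^\circ$. For an eigenvalue $\mu>0$, $P=P_{0,n}(\mu)$ and real $x,y$, the Cauchy--Schwarz inequality and Lemma \ref{lem:steps}(a) give
\[
\mu P^2(x+y)^2\le\frac{\mu P^2}{1-P}x^2+\mu Py^2\le\frac{\mu}{e^\mu-1}x^2+\mu Py^2\le x^2+\mu Py^2 .
\]
Apply this to the coordinates of $u$ and $v$ in an eigenbasis of $H$. Since $\|z^Tw-f\|^2=\|z^Tw^\circ-f\|^2+(w-w^\circ)^TH(w-w^\circ)$ for all $w$, we obtain
\begin{equation}\label{eq:bias}
\|z^T\bar w_n-f\|^2\le\|z^Tu-f\|^2+|u|^2-\Delta,\qquad\Delta=v^TH(I-P_{0,n})v\ge0 .
\end{equation}
Next put $d_t=\|z^T\bar w_t-h\|^2$. We have $\bar w_t-u=(I-P_{0,t})v-P_{0,t}u$ and $(I-P_{0,t})^2\preceq I-P_{0,n}$. Lemma \ref{lem:steps}(d) with $i=0$ therefore gives
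\begin{equation}\label{eq:d}
\frac1n\sum_{t=0}^{n-1}d_t\le3\|z^Tu-h\|^2+3\Delta+\frac{3\cdot2^q}{q}|u|^2 .
\end{equation}

\emph{The fluctuations.} We have $w_i-\bar w_i=\zeta_i'+\zeta_i''$, where both terms solve
\[
\zeta_0=0,\qquad\zeta_i=(I-\eta_iz_iz_i^T)\zeta_{i-1}+\eta_i\xi_i,
\]
with $\xi_i'$ the centered version of $(Y_i-h(\bX_i))z_i$ and $\xi_i''$ the centered version of $(h(\bX_i)-z_i^T\bar w_{i-1})z_i$. In either case $\zeta_{i-1}$ has mean zero and is independent of $(z_i,\xi_i)$. The cross terms in $\Sigma_i=\EE\zeta_i\zeta_i^T$ therefore vanish, and
\begin{align}
\Sigma_i&=\EE\big[(I-\eta_iz_iz_i^T)\Sigma_{i-1}(I-\eta_iz_iz_i^T)\big]+\eta_i^2\EE\xi_i\xi_i^T\label{eq:cov}\\
&=(I-\eta_iH)\Sigma_{i-1}(I-\eta_iH)+\eta_i^2\Xi_i,\notag
\end{align}
where $\Xi_i=\EE[(z_iz_i^T-H)\Sigma_{i-1}(z_iz_i^T-H)]+\EE\xi_i\xi_i^T$ satisfies
\begin{equation}\label{eq:Xi}
0\preceq\Xi_i\preceq\EE\big[(z_i^T\Sigma_{i-1}z_i)z_iz_i^T\big]+\EE\xi_i\xi_i^T .
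\end{equation}
Unrolling the recursion,
\begin{equation}\label{eq:unroll}
e_t:=\EE\|z^T\zeta_t\|^2=\tr(H\Sigma_t)=\sum_{i=1}^t\eta_i^2\tr\big(HP_{i,t}^2\Xi_i\big).
\end{equation}

For $\zeta'$ we have $\EE\xi_i'\xi_i'^T\preceq\sigma_h^2H$. Since $(I-\eta_iz_iz_i^T)^2\preceq I-\eta_iz_iz_i^T$, induction in \eqref{eq:cov} yields
\[
\Sigma_i'\preceq\eta_1\sigma_h^2(I-\eta_iH)+\eta_i^2\sigma_h^2H\preceq\eta_1\sigma_h^2I .
\]
By \eqref{eq:Xi}, $\Xi_i'\preceq(1+\rho)\sigma_h^2H$. Now \eqref{eq:unroll} and Lemma \ref{lem:steps}(b) give
\begin{equation}\label{eq:e1}
2e_n'\le9q^2\sigma_h^2\tr\big(H^{1/q}\big)/n .
\end{equation}

For $\zeta''$, \eqref{eq:Xi} gives $\tr\Xi_i''\le R^2(e_{i-1}''+d_{i-1})$. Sum \eqref{eq:unroll} over $t<n$ and apply Lemma \ref{lem:steps}(d) to the matrix $\sum_{t=i}^{n-1}HP_{i,t}^2$. This gives
\[
\sum_{t<n}e_t''\le2^q\rho\sum_{t<n}(e_t''+d_t)\le\frac14\sum_{t<n}(e_t''+d_t),
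\]
so $\sum_{t<n}e_t''\le\sum_{t<n}d_t$. Use \eqref{eq:unroll} at $t=n$, Lemma \ref{lem:steps}(c) and \eqref{eq:d} to get
\begin{equation}\label{eq:e2}
2e_n''\le\frac{q^2R^2}{n^2}\sum_{t<n}(e_t''+d_t)\le\frac{2q\rho}{n}\sum_{t<n}d_t\le6q\rho\|z^Tu-h\|^2+\frac34\Delta+\frac32|u|^2 .
\end{equation}
Finally, $\EE\|z^Tw_n-f\|^2\le\|z^T\bar w_n-f\|^2+2e_n'+2e_n''$. Adding \eqref{eq:bias}, \eqref{eq:e1} and \eqref{eq:e2} proves the lemma.
\end{proof}

For an expansion $\sum_\iota\theta_\iota\phi_\iota$, write $\|\cdot\|_a^2=\sum_\iota\theta_\iota^2/a_\iota$, with $0/0=0$. If this is finite, then $\sum_\iota|\theta_\iota|<\infty$ because $a$ is summable.

\begin{lemma}\label{lem:thin}
Suppose $\rho(a)\le2^{-q-2}$, and start \eqref{eq:tsgd} at a fixed finite expansion $\hat f_0$. If $\|g-\hat f_0\|_a<\infty$, then for every $h$ with $\sigma_h<\infty$,
\[
\EE\|\hat f_n-f\|^2\le\|g-f\|^2+5M^2\|g-\hat f_0\|_a^2+6q\rho(a)\|g-h\|^2+\frac{9q^2M\sigma_h^2N(a)}n .
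\]
\end{lemma}

\begin{proof}
Subtracting $\hat f_0$ from the responses and from $f,g,h$, we may assume $\hat f_0=0$. Write $g=\sum_\iota\theta_\iota\phi_\iota$. Define vectors $z$ and $u$ with one coordinate for each term of \eqref{eq:kernel}:
\[
(z_\iota,u_\iota)=\Big(\sqrt{a_\iota}\,\phi_\iota,\frac{\theta_\iota}{\sqrt{a_\iota}}\Big)\quad(a_\iota\ge1),\qquad
(z_{(l)},u_{(l)})=\sqrt{\frac Am}\,\Big(\phi_{\iota_l},\frac{\theta_{\iota_l}}{a_{\iota_l}}\Big)\quad(l\le m).
\]
Then $K(\bx,\bx')=z(\bx)^Tz(\bx')$ and $|z|^2\le M^2\sum_\iota a_\iota$. Conditionally on the indices, $\hat f_i=z^Tw_i$ and Lemma \ref{lem:sgd} applies with $\rho=\rho(a)$. By Jensen's inequality, each diagonal entry of $H^{1/q}$ is at most the $q$th root of the corresponding entry of $H$. Since $A/m\le1$,
\[
\tr\big(H^{1/q}\big)\le M^{2/q}\Big(\sum_{a_\iota\ge1}a_\iota^{1/q}+m\Big)\le MN(a).
\]
Averaging over the indices gives $\EE|u|^2=\|g\|_a^2$ and $\EE[z(\bx)^Tu]=g(\bx)$ for every $\bx$. The sampled terms are independent and $|z_{(l)}|\le M$, so
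\[
\operatorname{Var}\big(z(\bx)^Tu\big)\le M^2\sum_{l\le m}\EE u_{(l)}^2\le M^2\|g\|_a^2 .
\]
Hence $\EE\|z^Tu-f\|^2\le\|g-f\|^2+M^2\|g\|_a^2$, and likewise with $h$ in place of $f$. Insert these bounds in Lemma \ref{lem:sgd} and use $6q\rho(a)\le3/4$.
\end{proof}

We record a bound on $N(a)$ for the weights \eqref{eq:weights}. Put $J=\lambda^{-1/(2s)}$ and suppose $L\ge J$. Since $2s/q\le1/2$, the index $(j,k)$ contributes at most $(J/j)^{1/2}$ if $j\le J$, and at most $(J/j)^{2s}$ if $j>J$. The intercept contributes at most $1+J$. Comparison with an integral gives
\begin{equation}\label{eq:N}
N(a)\le2+pJ\Big(3+\int_1^{L/J}y^{-2s}\,dy\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z=\sum_jj^{-2s}$ and take $B\ge2^{q+3}qM^2Z$. We have $\sum_\iota a_\iota\le2pZ/\lambda$ and $p/(n\lambda)\le\delta_n/B$. Hence $\rho(a)\le2^{-q-2}\delta_n$ and $6q\rho(a)\le\delta_n$. As $J\le n^{1/(2s+1)}$, \eqref{eq:N} gives $N(a)\le Cpn^{1/(2s+1)}=Cnpr_n$. Finally, $\|g\|_a^2=\lambda\|g\|_s^2$. Lemma \ref{lem:thin} gives \eqref{eq:main1} with $h=f$ and \eqref{eq:main2} with $h=g$.
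\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Here $L/J=\kappa^{1/(2s)}$, so the parenthesis in \eqref{eq:N} is at most $C\omega^{(2s+1)/(2s)}$ in both cases. Since $J\le(\omega r_n)^{-1/(2s)}$, we get $N(a)\le Cp\,\omega\,n^{1/(2s+1)}$.

Note that $\lambda\ge B/n$. If $s<1/2$, the second term of $\lambda_n$ gives
\[
\sum_\iota a_\iota\le\frac1\lambda+\frac{pL^{1-2s}}{(1-2s)\lambda}
=\frac1\lambda+\frac{p}{1-2s}\Big(\frac{\kappa^{1-2s}}{\lambda}\Big)^{1/(2s)}
\le\frac nB+\frac{nB^{-1/(2s)}}{1-2s}.
\]
If $s=1/2$, then $L\le\kappa n$, and $\sum_\iota a_\iota\le(1+p\log(e\kappa n))/\lambda\le2n/B$. In either case $\rho(a)\le2^{-q-2}$ for large $B$.

We have $\|g^L\|_a^2\le\lambda\|g\|_s^2$. Assumption \ref{as:kappa} gives $\|g-g^L\|^2\le\kappa L^{-2s}\|g\|_s^2=\lambda\|g\|_s^2$. Apply Lemma \ref{lem:thin} to $g^L$ with $h=f$, and use
\[
\big(1+6q\rho(a)\big)\|g^L-f\|^2\le4\|g-f\|^2+4\lambda\|g\|_s^2 .\qedhere
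\]
\end{proof}

The next lemma justifies choice (a) in \eqref{eq:curv}. It uses the Berry--Esseen theorem in the following form \citep[Section XVI.5]{feller}. For independent centered variables $V_k$ with total variance $v^2>0$, the distribution function of $\sum_kV_k/v$ differs from the standard normal one by at most an absolute constant times $\sum_k\EE|V_k|^3/v^3$.

\begin{lemma}\label{lem:curv}
Under Assumption \ref{as:joint} there is $\beta=\beta(C_2,M)\ge1$ such that $\|h\|_U^2\le\beta(\|h\|^2+Q^2)$ for every $Q\in(0,\infty)$ and every finite expansion $h\in\mathcal B_p(2Q)$.
\end{lemma}

\begin{proof}
Write $h=\tau+\sum_kh_k$, omitting zero components. Put $v_k=\|h_k\|_U$ and $v^2=\sum_kv_k^2$. Let $h_{kl}$ be the part of $h_k$ with $2^l\le j<2^{l+1}$, and let $b_l=\|h_{kl}\|_U\le\min\{v_k,2Q2^{-l/2}\}$. By the Cauchy--Schwarz inequality, $|h_{kl}|\le M2^{l/2}b_l$, so $\int|h_{kl}|^3\le M2^{l/2}b_l^3$. With $y_l=2^{l/2}v_k/(2Q)$, Minkowski's inequality gives
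\[
\Big(\int_0^1|h_k|^3\Big)^{1/3}\le M^{1/3}\sum_l2^{l/6}b_l\le(2MQv_k^2)^{1/3}\sum_l\min\{y_l^{1/3},y_l^{-2/3}\}.
\]
The last sum is bounded by two geometric series, and hence by an absolute constant. Thus $\sum_k\int|h_k|^3\le CMQv^2$.

Under the uniform law the $h_k$ are independent and centered. By the Berry--Esseen theorem, if $v>0$ then $\{|h|\le t\}$ has Lebesgue measure at most $(t+c_1MQ)/v$, for an absolute constant $c_1>0$. If $v\ge4C_2c_1MQ$, take $t=v/(4C_2)$. Then $P_{\bX}(|h|\le t)\le1/2$, so $\|h\|^2\ge t^2/2$. In all cases, therefore,
\[
v^2\le32C_2^2\|h\|^2+(4C_2c_1MQ)^2 .
\]
It remains to note that $\|h\|_U^2=\tau^2+v^2$ and $\tau^2\le2\|h\|^2+2C_2v^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Put $S=\|g\|_s^2$, $G=2\|g-f\|^2+\sigma^2+Q_*^2$ and $v_i=\EE\|\hat f_i-g\|_U^2$.

\emph{Stage i.} Suppose $J_i\ge1$. Then $i\ge p/B_0\ge2(2s+1)$ and $\gamma_iK_i(\bx,\bx)\le2M^2pJ_i\gamma_i\le1$. The projection leaves zero coefficients at zero and does not increase the distance to $g$. With $U_i=Y_i-\hat f_{i-1}(\bX_i)$, orthonormality gives
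\[
\|\hat f_i-g\|_U^2\le\|\hat f_{i-1}-g\|_U^2+2\gamma_iU_i\,(\hat f_{i-1}-g^{J_i})(\bX_i)+\gamma_iU_i^2 .
\]
Given the past, the expectation of the last two terms is at most $\gamma_i$ times
\[
-2\langle\hat f_{i-1}-f,\hat f_{i-1}-g^{J_i}\rangle+\|\hat f_{i-1}-f\|^2+\sigma^2
=\|g^{J_i}-f\|^2-\|\hat f_{i-1}-g^{J_i}\|^2+\sigma^2 .
\]
Let $t_i=(p/(B_0i))^{2s}S$. Since $J_i+1>B_0i/p$, we have $\|g-g^{J_i}\|_U^2\le t_i$, and so $\|g^{J_i}-f\|^2\le2\|g-f\|^2+2C_2t_i$. Also $\hat f_{i-1}-g^{J_i}\in\mathcal B_p(2Q)$, so \eqref{eq:curv} and orthogonality give
\[
\EE\|\hat f_{i-1}-g^{J_i}\|^2\ge\beta^{-1}(v_{i-1}-t_i)-Q_*^2 .
\]
With $C_3=A_0(2C_2+1)$, it follows that
\begin{equation}\label{eq:rec}
v_i\le\Big(1-\frac{2s+1}i\Big)v_{i-1}+\frac{(2s+1)\beta G+C_3t_i}{i}.
\end{equation}
We claim that $v_i\le\beta G+C_3t_i$ for $1\le i\le n_0$. If $J_i=0$, which includes $i=1$, then $v_i=\|g\|_U^2\le S\le t_i$. Otherwise Bernoulli's inequality gives
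\[
\Big(1-\frac{2s+1}i\Big)t_{i-1}\le\Big(1-\frac1i\Big)^{2s+1}t_{i-1}=\Big(1-\frac1i\Big)t_i,
\]
and the claim follows from \eqref{eq:rec} by induction. For $p\ge2$ we have $n_0\ge p^{1+1/(2s)}/4$, and hence
\begin{equation}\label{eq:warm}
v_{n_0}\le\beta G+CS/p .
\end{equation}
For $p=1$ we have $n_0=0$, and \eqref{eq:warm} holds because $v_0\le S$.

\emph{Stage ii.} The weights \eqref{eq:weights2} are no larger than \eqref{eq:weights}, so \eqref{eq:N} gives $N(a)\le Cpn^{1/(2s+1)}$. Together with $J_{n_0}\le p^{1/(2s)}\le n^{1/(2s+1)}$, this proves the claim about cost. Furthermore,
\[
\sum_\iota a_\iota\le\frac1\lambda\Big(1+p\int_0^L\frac{dx}{\max\{p,x^{2s}\}}\Big)\le
\begin{cases}C(s)\,n\epsilon_n/B,&s>1/2,\\ 2n\epsilon_n\log(e/\epsilon_n)/B,&s=1/2.\end{cases}
\]
The horizon $n-n_0$ is at least $n/2$, and $\epsilon_n\log(e/\epsilon_n)\le1$. For large $B$, the value of $\rho(a)$ at this horizon is thus at most $2^{-q-2}$, and at most $2^{-q-2}\epsilon_n$ if $s>1/2$. The coefficients of $\hat f_{n_0}$ vanish when $j^{2s}>p$, and $p^{1/(2s)}\le L$. Therefore, by \eqref{eq:warm},
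\[
\EE\|g^L-\hat f_{n_0}\|_a^2\le\lambda(pv_{n_0}+S)\le C(pG+S)r_n .
\]
Apply Lemma \ref{lem:thin} to $g^L$ with $h=f$, conditionally on stage i, and take expectations:
\[
\EE\|\hat f_n-f\|^2\le\big(1+6q\rho(a)\big)\|g^L-f\|^2+C(pG+S)r_n .
\]
If $s>1/2$ then $g^L=g$, and if $s=1/2$ then $\|g^L-g\|^2\le C_2Sr_n$. The theorem follows because $pr_n=\epsilon_n^{2s}\le\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} Take $g=f$, so that $\|g\|_s^2\le2pQ^2$. The condition $pr_n\le1$ is equivalent to $n\ge p^{1+1/(2s)}$. So Theorem \ref{thm:joint} covers the first row for $s\ge1/2$, and Theorem \ref{thm:main} covers the other rows for $s>1/2$. For the remaining entries, use Theorem \ref{thm:rough} with $\kappa=C_2$ or $\kappa=C_2p$. The entry is then of order $p\omega r_n$, and it suffices to check that $\lambda_n\lesssim\omega r_n$. For $s<1/2$, the second term of $\lambda_n$ equals $\omega r_n(p\omega r_n)^{2s}$. For $s=1/2$, write $n=tp^2\log(ep)$ with $t\ge1$. The ratio of the second term of $\lambda_n$ to the first is at most $C(\log t+\log(ep))/(\sqrt t\log(ep))\le C$.

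\emph{Reduction for the lower bounds.} Call $\varphi_1,\dots,\varphi_D$ a \emph{cube of dimension $D$} if the functions are orthogonal in $L^2(P_{\bX})$, each has $\|\varphi_l\|^2\ge c_0/n$ for a constant $c_0=c_0(s,Q)>0$, and $f_b=\sum_lb_l\varphi_l\in\mathcal W_p(s,Q)$ for all $b\in[-1,1]^D$. By shrinking the functions we may assume that $\|\varphi_l\|^2=\delta^2=\min\{c_0,\sigma^2/4\}/n$ for every $l$.

Given an estimator, let $\hat b_l\in\{-1,1\}$ be the sign of $\langle\hat f,\varphi_l\rangle$. For $b\in\{-1,1\}^D$, Bessel's inequality gives
\begin{equation}\label{eq:hamming}
\|\hat f-f_b\|^2\ge\delta^2\,\#\{l:\hat b_l\ne b_l\}.
\end{equation}
Sign vectors that differ in one place give laws with Kullback--Leibler divergence $2n\delta^2/\sigma^2\le1/2$, and hence total variation distance at most $1/2$. Under a uniform prior on $b$, each sign is thus wrong with probability at least $1/4$. This is Assouad's argument \citep{tsybakov}, and it shows that the minimax risk is at least $D\delta^2/4\gtrsim D/n$. We now construct, for all $n$ and $p$, a cube with $D\gtrsim nR_n$.

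\emph{The rate $pr_n$.} Take the uniform design and $J=\lceil n^{1/(2s+1)}\rceil$. The functions $QJ^{-s-1/2}\phi_{jk}$, with $j\le J$ and $k\le p$, form a cube of dimension $pJ$.

\emph{The rate $p^{2/(2s+1)}r_n$.} Let all $p$ covariates equal one uniform variable, and let $J=\lceil(p^2n)^{1/(2s+1)}\rceil$. The functions $\varphi_j=QJ^{-s-1/2}\sum_k\phi_{jk}$, $j\le J$, are orthogonal with $\|\varphi_j\|^2=p^2Q^2J^{-2s-1}\gtrsim1/n$. They form a cube of dimension $J$.

\emph{The rate $p\sqrt{\log(ep)/n}$ at $s=1/2$.} For $p<1000$ the uniform design suffices, so let $p\ge1000$. By Bertrand's postulate there is a prime $m$ with $p\sqrt{n\log p}\le m\le2p\sqrt{n\log p}$. Let $I$ be the set of integers in $[m/p,m/8]$. Since $m/p\ge1$,
\[
\Lambda:=\sum_{\nu\in I}\frac1\nu\ge\log\frac p{16}\ge\max\Big\{4,\frac{\log p}2\Big\},\qquad\sum_{\nu\in I}\frac1{\nu^2}\le\frac{2p}m .
\]
For nonzero residues $\alpha_1,\dots,\alpha_p$ modulo $m$, and $1\le t\le(m-1)/2$, set
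\[
E_t=\{(\nu,k):\nu\in I,\ k\le p,\ \nu\alpha_k\equiv t\ (\mathrm{mod}\ m)\},\qquad T_t=\sum_{(\nu,k)\in E_t}\frac1\nu .
\]
If the $\alpha_k$ are independent and uniform on the nonzero residues, then so are the $t\alpha_k^{-1}$. Hence $\EE T_t=p\Lambda/(m-1)$ and $\operatorname{Var}T_t\le2p^2/(m-1)^2$. By Chebyshev's inequality, $T_t\ge p\Lambda/(2m)$ with probability at least $1-8/\Lambda^2\ge1/2$. We can therefore fix the $\alpha_k$ so that this inequality holds for all $t$ in a set $\mathcal T$ of size at least $(m-1)/4$.

Let $V$ be uniform on $\{0,\dots,m-1\}$ and let $W$ be independent and uniform on $[0,1)$. The design
\[
X^{(k)}=\frac{(\alpha_kV\bmod m)+W}{m},\qquad k=1,\dots,p,
\]
has uniform marginals. For $t\in\mathcal T$, define
\[
\varphi_t(\bx)=\frac{Q}{\sqrt{2\Lambda}}\sum_{(\nu,k)\in E_t}\frac{\psi_{2\nu}(x^{(k)})}{\nu}.
\]
The sets $E_t$ are disjoint. So for $|b_t|\le1$, each component of $\sum_tb_t\varphi_t$ has squared Sobolev norm at most $\frac{Q^2}{2\Lambda}\sum_{\nu\in I}2\nu/\nu^2=Q^2$. On this design,
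\[
\varphi_t(\bX)=\sqrt2\operatorname{Re}\big[e^{2\pi\mathrm i tV/m}F_t(W)\big],\qquad
F_t(W)=\frac Q{\sqrt{2\Lambda}}\sum_{(\nu,k)\in E_t}\frac{e^{2\pi\mathrm i\nu W/m}}\nu .
\]
For $t,t'\in\mathcal T$ we have $t+t'\not\equiv0\pmod m$. Averaging over $V$ therefore shows that the $\varphi_t$ are orthogonal, with $\|\varphi_t\|^2=\EE|F_t(W)|^2$. Every phase $2\pi\nu W/m$ lies in $[0,\pi/4]$, so taking the real part of $F_t$ gives
\[
\|\varphi_t\|^2\ge\frac{Q^2T_t^2}{4\Lambda}\ge\frac{Q^2p^2\Lambda}{16m^2}\ge\frac{Q^2}{128n}.
\]
This is a cube of dimension $|\mathcal T|\gtrsim p\sqrt{n\log p}$.

\emph{The term $p^2/n$.} For $p=1$ this term is at most $pr_n$, so let $p\ge2$ and $p'=2\lfloor p/2\rfloor$. Let $W$ be uniform on $[0,1)$, and let $Z$ be an independent Bernoulli variable with mean $1-1/(2n)$. Set $X^{(k)}=W$ for odd $k$ and $X^{(k)}=(W+Z/2)\bmod1$ for even $k$. The marginals are uniform. The function $f_+=Q\sum_{k\le p'}\phi_{1k}$ lies in $\mathcal W_p(s,Q)$, vanishes when $Z=1$, and has $\|f_+\|^2=(Qp')^2/(2n)$. With probability at least $1/2$, all $n$ observations have $Z=1$, and the data are then the same under $f_+$ and $-f_+$. Since $\|\hat f-f_+\|^2+\|\hat f+f_+\|^2\ge2\|f_+\|^2$, one of the two risks is at least $\|f_+\|^2/2\gtrsim p^2/n$. Taking the larger of this bound and $pr_n$ completes part (a).

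\emph{Storage.} Consider a cube of dimension $D$, and suppose $\ell\le D/16$. Fix the seed, so that the estimator has at most $2^\ell$ possible outputs. By \eqref{eq:hamming} and Hoeffding's inequality, each output is within squared distance $D\delta^2/4$ of at most a fraction $e^{-D/8}$ of the $f_b$, $b\in\{-1,1\}^D$. Together the outputs cover a fraction at most $e^{-1/16}$. Averaging over $b$ and the seed, the worst-case risk is at least $(1-e^{-1/16})D\delta^2/4$, whatever the sample size.

Apply this to the cube built for sample size $n'=\lfloor c_2n\rfloor\ge1$. It has $D\gtrsim n'R_{n'}$ and $D\delta^2\gtrsim R_{n'}\ge c_2^{-2s/(2s+1)}R_n$. If the constant $c_2$ is small enough, the risk would exceed $C'R_n$. Hence $\ell>D/16\gtrsim nR_n$, proving (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
(a) Let $\epsilon=1/(8\Gamma^2)$, and let $p_{\bX}$ equal $\epsilon$ on $\{x^{(1)}\le1/2\}$ and $2-\epsilon$ elsewhere. Let $f$ be a fixed nonzero smooth function of $x^{(1)}$ with integral zero and support in $(0,1/2)$, scaled so that $\|f\|_s=Q$. Write $\Pi_i$ for the $\|\cdot\|_U$-orthogonal projection with kernel $K_i$. The mean iterate satisfies
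\[
\bar f_i=(I-\gamma_i\Pi_ip_{\bX}\Pi_i)\bar f_{i-1}+\gamma_i\epsilon\,\Pi_if .
\]
The operator in parentheses has norm at most one, because $0\le\gamma_ip_{\bX}\le2$. Thus
\[
\|\bar f_n\|\le\sqrt2\,\|\bar f_n\|_U\le\sqrt2\,\epsilon\Gamma\|f\|_U=\tfrac12\sqrt\epsilon\,\|f\|_U=\tfrac12\|f\| .
\]
By Jensen's inequality the risk is at least $\|f\|^2/4=\|f\|_U^2/(32\Gamma^2)$.

(b) Let all covariates equal one uniform variable, and take $f=Q(J+1)^{-s}\sum_k\phi_{J+1,k}$. Under this design $f$ is orthogonal to the given span, and $\|f\|^2=p^2Q^2(J+1)^{-2s}$.
\end{proof}

\end{document}
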